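\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title[Scale Regularity and Shape Limits for the GGM]
{Short Proofs of Scale Regularity and High-Privacy Shape Limits
for the Generalized Gaussian Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The generalized Gaussian mechanism (GGM) protects a query by adding independent
noise of shape $p\in[1,\infty]$ to each coordinate. Let $b(p)$ be the least
scale that gives $(\eps,\delta)$-differential privacy. Zhang, Ould Haye and Zhao
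proved that $b$ is continuous on $[1,\infty]$ and continuously differentiable on
$(1,\infty)$, built a certified shape search on this fact, and found the limits
of the optimal shape as $\eps$ and $\delta$ vanish together. We give shorter,
elementary proofs of the regularity theorem and the limit theorem in their full
generality. Regularity follows from the convexity of the privacy loss in the
shift. The limits follow from writing the scalar privacy condition as a bound on
the increments of $\log(T_p+\lambda)$, where $T_p$ is the tail of the noise and
$\lambda=\delta/(e^\eps-1)$. This determines the scalar scale within a factor
$1+O(\eps+\delta)$, uniformly in $p$ and $\delta/\eps$. We also show that, with
an explicit refinement rule, the certified search reaches any prescribed
accuracy without the two technical assumptions previously imposed.
\end{abstract}

\maketitle

\section{Introduction}

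Laplace, Gaussian and uniform noise are the cases $p=1$, $2$ and $\infty$ of the
generalized Gaussian family. Every member of this family gives approximate
differential privacy \citep{DR14} once its scale reaches a threshold $b(p)$.
Choosing among them leads to three questions. How regular is $b(p)$ as a
function of the shape? Can the best shape be located with a guarantee? Where does
it move when the privacy requirement becomes strict?

Sufficient scales for generalized Gaussian noise were given by \citet{Liu19} and
\citet{GZ21}. The exact Gaussian scale is due to \citet{BW18}, and
\citet[Lemma~1]{Vin22} found the exact condition for scalar queries with any
symmetric log-concave noise; see also \citet{DRS22}. For unrestricted additive
noise, \citet{GV16} and \citet{GDGK20} bounded the least achievable error in the
high-privacy regime, and \citet{AR23} derived tail bounds from group privacy.

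The three questions above were answered by \citet{ZOZ26}, referred to below as
ZOZ. Their principal analytic results are the regularity theorem for the scale
map (their Theorem~4.1), which supports their certified search, and the joint
high-privacy theorem (their Theorem~5.5). We know of no proofs other than theirs.
This paper proves both theorems from the definitions, using no result of ZOZ.

Our contributions are as follows.
\begin{enumerate}
\item We prove the regularity theorem (Theorem~\ref{thm:scale}). ZOZ pass to
oblique coordinates, differentiate an integral with an implicitly defined
boundary, and treat each endpoint in a separate proposition. Here one pointwise
inequality, \eqref{eq:convex}, replaces the boundary calculation and also applies
at $p=1$. A single continuity argument covers all of $[1,\infty]$.

\item We obtain the guarantees of their Theorems~4.5 and~4.8 for the certified
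search (Theorem~\ref{thm:search}). We fix the refinement rule, which they leave
partly open, and their Assumptions~4.6 and~4.7 are then not needed. One variance
computation takes the place of the derivative bounds in their Appendix~C.2.

\item We prove the joint high-privacy theorem (Theorem~\ref{thm:joint}). ZOZ
expand the divergence to first order by following the crossing point of two
densities, with separate cases for $p_n\to p\in(1,\infty)$, $p_n\to\infty$ and
$p_n\to1$, and three subcases in the last. They use a second expansion when
$\delta/\eps\to\infty$. We replace both expansions by one nonasymptotic estimate,
Theorem~\ref{thm:two-sided}.
\end{enumerate}

Several ingredients are borrowed. The reduction to half-lines in
Lemma~\ref{lem:halfline} is the monotone likelihood ratio argument of
\citet{Vin22} and \citet{DRS22}. The offset $\delta/(e^\eps-1)$ is familiar from
group privacy and from the truncated Laplace mechanism of \citet{GDGK20}, and the
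iteration in the proof of Theorem~\ref{thm:joint}(i) is the usual group privacy
argument. From ZOZ we keep the framework of the search, which is a branch-and-bound
method in the tradition of \citet{Shu72}, differentiation by dominated
convergence, and the final moment comparison in Theorem~\ref{thm:joint}(iii).
They also use convexity of the privacy loss, for monotonicity at $p=1$, in their
Appendix~B.6. We have not seen Theorem~\ref{thm:two-sided} elsewhere.

Section~\ref{sec:setup} contains the definitions, and Section~\ref{sec:fixed}
treats a fixed shape. Section~\ref{sec:map} concerns the scale map and the search.
Section~\ref{sec:limits}, which is independent of Section~\ref{sec:map}, gives the
limits of the optimal shape, and Section~\ref{sec:conclusion} closes with some
comments. Table~\ref{tab:notation} lists the recurring symbols.

\begin{table}[ht]
\centering\small
\caption{Recurring notation}\label{tab:notation}
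\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$f_p$, $c_p$, $T_p$ & Unit-scale density on $\R$, its maximum, and its upper tail.\\
$g_p$, $\Delta$ & Product density on $\R^d$ and sensitivity vector.\\
$\Phi(p,u)$ & Hockey-stick divergence at unit scale and shift $u\Delta$.\\
$b(p)$, $u(p)$ & Least feasible scale and its reciprocal.\\
$\rho(p,\lambda)$ & Lipschitz constant of $\log(T_p+\lambda)$.\\
$L_m(p,b)=M_m(p)b^m$ & Absolute moment of order $m$ of one noise coordinate.\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup}\label{sec:setup}

Throughout, $d\ge1$, $\eps\ge0$, $0<\delta<1$, $m>0$ and
$\Delta\in[0,\infty)^d\setminus\{0\}$. The interval $[1,\infty]$ carries its usual
compact topology.

\subsection{The generalized Gaussian family}

For $1\le p<\infty$, let
\[
f_p(x)=c_pe^{-|x|^p},\qquad
c_p=\frac{p}{2\Gamma(1/p)}=\frac1{2\Gamma(1+1/p)},
\]
and let $f_\infty=c_\infty\mathbf 1_{[-1,1]}$ with $c_\infty=1/2$. Put
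\[
T_p(x)=\int_x^\infty f_p(y)\,dy,\qquad g_p(z)=\prod_{i=1}^df_p(z_i).
\]
The constant $c_p$ is continuous on $[1,\infty]$. The function $f_p(x)$ is jointly
continuous except at $(p,x)=(\infty,\pm1)$, and
\begin{equation}\label{eq:envelope}
f_p(x)\le c_pe^{1-|x|}.
\end{equation}
Hence $p\mapsto f_p$ is continuous in the supremum norm on $[1,\infty)$ and in
$L^1$ on $[1,\infty]$. In particular, $p\mapsto T_p$ is continuous in the supremum
norm on $[1,\infty]$.

\subsection{Privacy-feasible scale}

The mechanism adds $bZ$ to the query, where $Z$ has density $g_p$. If two query
values differ by $h$, the hockey-stick divergence between the two output laws is,
after rescaling by $b$,
\[
\delta_{p,b}(h)=\int_{\R^d}\bigl(g_p(z)-e^\eps g_p(z+h/b)\bigr)_+\,dz .
\]
Call $b>0$ \emph{feasible} if $\delta_{p,b}(h)\le\delta$ whenever
$|h_i|\le\Delta_i$ for all $i$. This is $(\eps,\delta)$-differential privacy for
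all queries with coordinate-wise sensitivity $\Delta$. Let $b(p)$ be the infimum
of the feasible scales, and write
\[
\Phi(p,u)=\int_{\R^d}\bigl(g_p(z)-e^\eps g_p(z+u\Delta)\bigr)_+\,dz,
\qquad
\delta_\Delta(p,b)=\delta_{p,b}(\Delta)=\Phi(p,1/b).
\]
For finite $p$, in terms of the privacy loss $\Lambda$,
\begin{equation}\label{eq:loss}
\Phi(p,u)=\int_{\R^d}\bigl(1-e^{\eps-\Lambda(p,u,z)}\bigr)_+\,g_p(z)\,dz,
\qquad
\Lambda(p,u,z)=\|z+u\Delta\|_p^p-\|z\|_p^p .
\end{equation}

\subsection{Utility criterion}

If $X_p$ has density $f_p$, the loss is
$L_m(p,b)=\mathbb E|bX_p|^m=M_m(p)b^m$, where
\[
M_m(p)=\frac{\Gamma(1+(m+1)/p)}{(m+1)\,\Gamma(1+1/p)} .
\]
The factor $M_m$ is positive and continuous on $[1,\infty]$, and smooth on
$[1,\infty)$. A shape is \emph{optimal} if it minimizes $L_m(p,b(p))$ over
$[1,\infty]$.

\section{The Scale for a Fixed Shape}\label{sec:fixed}

In this section $p\in[1,\infty]$, and we often write $f=f_p$ and $T=T_p$.

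\subsection{Half-lines and the worst-case shift}

\begin{lemma}[Reduction to half-lines]\label{lem:halfline}
For $a,c\ge0$ and $s\in\R$,
\begin{equation}\label{eq:halfline}
\int_\R\bigl(af(x)-cf(x+s)\bigr)_+\,dx=\sup_{x\in\R}\bigl\{aT(x)-cT(x+|s|)\bigr\}.
\end{equation}
Consequently, $\delta_{p,b}(h)$ is a nondecreasing function of each $|h_i|$. Thus
$b$ is feasible if and only if $\Phi(p,1/b)\le\delta$, and every $b>b(p)$ is
feasible.
\end{lemma}

\begin{proof}
Since $f$ is even, we may take $s\ge0$. The ratio $f(x+s)/f(x)$ is nonincreasing
on the support of $f$, by log-concavity. So $af(x)-cf(x+s)$ is nonpositive to the
left of some $x_0\in[-\infty,\infty]$ and nonnegative to its right. This gives
\eqref{eq:halfline}, whose right side is nondecreasing in $|s|$. With the other
coordinates fixed, the integral over $z_i$ in $\delta_{p,b}(h)$ has the form
\eqref{eq:halfline} with $s=h_i/b$.
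\end{proof}

\subsection{A two-sided estimate in one dimension}

Let $\eps>0$ and $\lambda=\delta/(e^\eps-1)$. By \eqref{eq:halfline}, a scale $b$
is feasible in dimension one exactly when $s=\Delta/b$ satisfies
$T(x-s)\le e^\eps T(x)+\delta$ for all $x$. Adding $\lambda$ to both sides turns
this into
\begin{equation}\label{eq:mult}
T(x-s)+\lambda\le e^\eps\bigl(T(x)+\lambda\bigr),\qquad x\in\R .
\end{equation}
In any dimension, \eqref{eq:mult} with $s=\Delta_j/b$ is necessary for
feasibility, as one sees by shifting coordinate $j$ alone.

Condition \eqref{eq:mult} says that $\log(T+\lambda)$ falls by at most $\eps$ over
each interval of length $s$. We therefore introduce its steepest slope,
\[
\rho(p,\lambda)=\sup_{x\ge0}\frac{f_p(x)}{T_p(x)+\lambda},\qquad \lambda>0 .
\]
Allowing $x<0$ does not change the supremum, because $f$ is even and $T$ is
nonincreasing. Taking $x=0$ for the lower bound, we have
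\begin{equation}\label{eq:crude}
\frac{c_p}{\lambda+1/2}\le\rho(p,\lambda)\le\frac{c_p}{\lambda}.
\end{equation}

\begin{theorem}[Uniform estimate of the scalar scale]\label{thm:two-sided}
Let $d=1$, $\eps>0$, $\lambda=\delta/(e^\eps-1)$ and $\sigma=e^\eps-1+\delta$.
For every $p\in[1,\infty]$,
\[
\frac{1-\sigma}{e^\eps-1}\,\rho(p,\lambda)\le\frac{b(p)}{\Delta}
\le\frac{1}{\eps}\,\rho(p,\lambda).
\]
\end{theorem}

\begin{proof}
Write $R=f/(T+\lambda)$ and $\rho=\sup R$. The function $\log(T+\lambda)$ is
$\rho$-Lipschitz, so $s=\eps/\rho$ satisfies \eqref{eq:mult}. This is the upper
bound.

For the lower bound we may assume $\sigma<1$. Let $s>0$ satisfy \eqref{eq:mult},
that is,
\begin{equation}\label{eq:window}
\int_{x-s}^xf(y)\,dy\le(e^\eps-1)\bigl(T(x)+\lambda\bigr),\qquad x\in\R .
\end{equation}
If $x\ge s/2$, then $f\ge f(x)$ on $[x-s,x]$, and hence $sR(x)\le e^\eps-1$.

It remains to treat $0\le x\le s/2$. Integrating $f(0)f(t+y)\le f(t)f(y)$, valid
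for $t,y\ge0$, over $y$ gives $f(t)\ge2T(t)f(0)$. At the point $s/2$,
\eqref{eq:window} gives $1-2T(s/2)\le\sigma$. Thus $f(s/2)\ge(1-\sigma)f(0)$, and
so $(1-\sigma)R(x)\le R(s/2)$ on $[0,s/2]$. The two ranges together yield
$(1-\sigma)s\rho\le e^\eps-1$.
\end{proof}

The next lemma identifies $\rho$ with the constant that ZOZ define through
\begin{equation}\label{eq:A}
A_p(r)=\int_{(r/p)^{1/(p-1)}}^\infty\bigl(px^{p-1}-r\bigr)f_p(x)\,dx,
\qquad 1<p<\infty,\quad r>0 .
\end{equation}

\begin{lemma}[Values and continuity of $\rho$]\label{lem:rho}
We have $\rho(1,\lambda)=1/(1+2\lambda)$ and $\rho(\infty,\lambda)=1/(2\lambda)$.
For $1<p<\infty$, $\rho(p,\lambda)$ is the only solution $r$ of
$A_p(r)=\lambda r$. The function $\rho$ is continuous on
$[1,\infty]\times(0,\infty)$.
\end{lemma}

\begin{proof}
The ratio $f_p/(T_p+\lambda)$ equals $1/(1+2\lambda e^x)$ on $[0,\infty)$ when
$p=1$, and $1/(1-x+2\lambda)$ on $[0,1]$ when $p=\infty$. This gives the two
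values.

The lower limit in \eqref{eq:A} is the point where the integrand turns positive,
and $px^{p-1}f=-f'$ for $x>0$. Therefore
\[
A_p(r)-\lambda r=\max_{x\ge0}\bigl\{f(x)-r\,(T(x)+\lambda)\bigr\}.
\]
The right side is continuous and strictly decreasing in $r$, and it is
nonpositive exactly when $r\ge\rho(p,\lambda)$. Its only zero is thus
$\rho(p,\lambda)$.

Continuity at finite $p$ follows from that of $f_p$ and $T_p$ in the supremum
norm. If $(p,\lambda')\to(\infty,\lambda)$, then for fixed $x\in(0,1)$ the outer
terms of
\[
\frac{f_p(x)}{T_p(x)+\lambda'}\le\rho(p,\lambda')\le\frac{c_p}{\lambda'}
\]
tend to $1/(1-x+2\lambda)$ and $1/(2\lambda)$. Now let $x\uparrow1$.
\end{proof}

\section{The Scale Map and Certified Shape Selection}\label{sec:map}

\subsection{Regularity of the scale map}

The following statement contains Theorem~4.1 of ZOZ. Let
\[
\mathcal E=\bigl\{u>0:\ u\langle s,\Delta\rangle=\eps
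\text{ for some }s\in\{-1,1\}^d\bigr\}.
\]

\begin{theorem}[Regularity and endpoint behaviour of the scale]\label{thm:scale}
Let $d\ge1$, $\eps\ge0$, $0<\delta<1$ and $\Delta\in[0,\infty)^d\setminus\{0\}$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For $1<p<\infty$, the function $\delta_\Delta(p,\cdot)$ is continuous and
strictly decreasing on $(0,\infty)$. It tends to $1$ at $0$ and to $0$ at $\infty$.
\item For $1\le p\le\infty$, the equation $\delta_\Delta(p,b)=\delta$ has exactly
one solution in $(0,\infty)$, namely $b(p)$. The map $p\mapsto b(p)$ is continuous
on $[1,\infty]$, both endpoints included.
\item This map is continuously differentiable on $(1,\infty)$. With $u(p)=1/b(p)$,
\begin{equation}\label{eq:derivative}
u'(p)=-\frac{\partial_p\Phi(p,u(p))}{\partial_u\Phi(p,u(p))},
\qquad b'(p)=-\frac{u'(p)}{u(p)^2}.
\end{equation}
\item If $u(1)\notin\mathcal E$, then $b'_+(1)$ exists, and \eqref{eq:derivative}
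holds at $p=1$ with right derivatives in $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:scale}.
\end{proof}

\begin{remark}[The scalar system]
Let $d=1$ and $1<p<\infty$. By part~(ii) and the proof of
Lemma~\ref{lem:halfline}, the system
\[
|z+\Delta|^p-|z|^p=\eps b^p,\qquad
T_p(z/b)-e^\eps T_p\bigl((z+\Delta)/b\bigr)=\delta
\]
has exactly one solution $(z,b)$, and there $b=b(p)$. Substituting
$T_p(x)=1-T_p(-x)=\Gamma(1/p,x^p)/(2\Gamma(1/p))$ for $x\ge0$ gives Theorem~3.2
of ZOZ.
\end{remark}

\subsection{Bounds on an interval of shapes}

To pass from one shape to an interval of shapes, a single constant suffices.

\begin{lemma}[Lipschitz bound in the shape]\label{lem:lipschitz}
Let $S=(1+e^\eps)\sqrt{3d}$. Then $|\Phi(p,u)-\Phi(q,u)|\le S|p-q|$ for all
$p,q\in[1,\infty)$ and $u\ge0$.
\end{lemma}

\begin{proof}
The variable $Y=|X_p|^p$ has the gamma law with parameter $a=1/p\le1$. Under
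$g_p$, the score $\partial_p\log g_p$ is a sum of $d$ independent centred copies
of $-aY\log Y$. Since $(\log y)^2\le(y-1)^2/y$, the Cauchy--Schwarz inequality
gives
\[
\|\partial_pg_p\|_{L^1}^2\le d\,\mathbb E(Y\log Y)^2
\le d\,\mathbb E\bigl[Y(Y-1)^2\bigr]=d\,(a^3+a^2+a)\le3d .
\]
Hence $\|g_p-g_q\|_{L^1}\le\sqrt{3d}\,|p-q|$. The claim follows because
$t\mapsto t_+$ is $1$-Lipschitz.
\end{proof}

Fix $P_{\max}\in(1,\infty)$, $\eta>0$ and $\alpha\in(0,1)$. The objective is
$F(p)=\log L_m(p,b(p))$ on $[1,P_{\max}]$. Let $D$ bound $|(\log M_m)'|$ there.

Consider a subinterval $I$ with midpoint $p_I$ and half-width $h_I$. Its
\emph{candidate scales} are the multiples of $h_I$ in $(0,1/h_I]$. For each
candidate $c$, estimate $\Phi(p_I,1/c)$ by a sample mean $\widehat\Phi_I(c)$ of the
$[0,1]$-valued variable $(1-e^{\eps-\Lambda})_+$ in \eqref{eq:loss}. The $k$-th
estimate made during the search uses
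$\lceil\log(2k(k+1)/\alpha)/(2h_I^2)\rceil$ fresh samples.

By the inequality of \citet{Hoe63}, the mean of $N$ independent $[0,1]$-valued
variables differs from its expectation by more than $h$ with probability at most
$2e^{-2Nh^2}$. Given the past, the $k$-th estimate therefore errs by more than
$h_I$ with probability at most $\alpha/(k(k+1))$. The event $E$ that this never
happens has probability at least $1-\alpha$.

With $c$ ranging over the candidates, $\max\varnothing=0$ and
$\min\varnothing=\infty$, define
\begin{align*}
\underline b_I&=\max\{c:\widehat\Phi_I(c)\ge\delta+(1+S)h_I\},
&L_I&=\log M_m(p_I)-Dh_I+m\log\underline b_I,\\
\overline b_I&=\min\{c:\widehat\Phi_I(c)\le\delta-h_I\},
&U_I&=\log M_m(p_I)+m\log\overline b_I .
\end{align*}
On $E$, Lemma~\ref{lem:lipschitz}, monotonicity in the scale and
Theorem~\ref{thm:scale}(ii) give $\underline b_I\le b(p)$ for all $p\in I$, and
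$\overline b_I\ge b(p_I)$. Thus
\begin{equation}\label{eq:certificates}
L_I\le\min_IF,\qquad F(p_I)\le U_I .
\end{equation}

\subsection{Validity and finite termination}

Start with the single active interval $[1,P_{\max}]$. Let $L^*$ be the least $L_I$
among the active intervals, and let $U^*$ be the least $U_I$ computed so far. If
$U^*-L^*\le\eta$, stop and return the midpoint $\hat p$ and the scale
$\overline b_I$ of an interval attaining $U^*$. Otherwise, replace an active
interval attaining $L^*$ by its two halves, and repeat.

\begin{theorem}[Arbitrary accuracy in finitely many steps]\label{thm:search}
On $E$, and so with probability at least $1-\alpha$, the search stops after
finitely many steps, the returned scale is feasible for $\hat p$, and
\[
L_m(\hat p,b(\hat p))\le e^\eta\min_{p\in[1,P_{\max}]}L_m(p,b(p)).
\]
\end{theorem}

\begin{proof}
The active intervals cover $[1,P_{\max}]$. If the search stops,
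\eqref{eq:certificates} therefore gives
$F(\hat p)\le U^*\le L^*+\eta\le\min F+\eta$, and the returned scale is at least
$b(\hat p)$.

Suppose that it never stops. Each bisected interval satisfies
$U_I-L_I\ge U^*-L^*>\eta$. There are finitely many intervals at each depth, so
along some sequence of bisected intervals $h_I\to0$ and $p_I\to p_0$. Fix
$0<\tau<b(p_0)$ and choose candidates $c_I^\pm\to b(p_0)\pm\tau$. By continuity of
$\Phi$ (Step~1 of Appendix~\ref{app:scale}) and Theorem~\ref{thm:scale}(ii),
\[
\lim\widehat\Phi_I(c_I^-)>\delta>\lim\widehat\Phi_I(c_I^+).
\]
Eventually, then, $\underline b_I\ge c_I^-$ and $\overline b_I\le c_I^+$. Hence
\[
\eta\le\limsup\,(U_I-L_I)\le m\log\frac{b(p_0)+\tau}{b(p_0)-\tau},
\]
which fails for small $\tau$.
\end{proof}

\begin{remark}[Variants of the search]
On $E$, an interval with $L_I>U^*$ is never selected and may be deleted. Tightening
$\underline b_I$ and $\overline b_I$ by finitely many further valid tests does not
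affect the proof. The same argument applies to any criterion $b^r\nu(p)$ with
$r>0$ and $\log\nu$ Lipschitz.
\end{remark}

\section{Limits of the Optimal Shape}\label{sec:limits}

For $\lambda>0$, put $K_{m,\lambda}(p)=M_m(p)\rho(p,\lambda)^m$. By
Lemma~\ref{lem:rho}, this is the limiting objective of ZOZ. That is,
\[
K_{m,\lambda}(1)=\frac{\Gamma(m+1)}{(1+2\lambda)^m},\qquad
K_{m,\lambda}(\infty)=\frac1{(m+1)(2\lambda)^m},
\]
and $K_{m,\lambda}(p)=M_m(p)r^m$ for $1<p<\infty$, where $r$ is the only root of
$A_p(r)=\lambda r$. The next statement is their Theorem~5.5.

\begin{theorem}[Joint high-privacy limit]\label{thm:joint}
Let $\eps_n\downarrow0$ and $\delta_n\downarrow0$, and let $p_n\in[1,\infty]$ be an
optimal shape for $(\eps_n,\delta_n)$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $\delta_n/\eps_n\to0$, then $p_n\to1$, in every dimension and for every
$\Delta\ne0$.
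\item If $d=1$ and $\delta_n/\eps_n\to\lambda\in(0,\infty)$, then every limit point
of $(p_n)$ minimizes $K_{m,\lambda}$ over $[1,\infty]$. When the minimizer is
unique, $p_n$ converges to it.
\item If $d=1$ and $\delta_n/\eps_n\to\infty$, then $p_n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:joint}.
\end{proof}

\begin{remark}[Fixed $\eps$]
The proof of (i) uses only $0<\eps_n\le\eps_1$ and $\delta_n/\eps_n\to0$. Taking
$\eps_n$ constant shows that the optimal shape also tends to $1$ when
$\delta\downarrow0$ with $\eps>0$ fixed. This is Theorem~5.3 of ZOZ, which they
prove separately.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Convexity of the privacy loss in the shift accounts for the regularity of the
scale map, and the multiplicative condition \eqref{eq:mult} accounts for all three
high-privacy regimes. Neither argument needs the location of the boundary on
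which the privacy loss equals $\eps$.

The constant $S$ and the candidate scales were chosen to keep the termination
proof short. We make no claim that they are computationally competitive with the
local bounds of ZOZ. Parts~(ii) and~(iii) of Theorem~\ref{thm:joint} concern scalar
queries, as in the original; ZOZ give a two-dimensional example in which uniform
noise is not optimal in the regime of~(iii).

\begin{thebibliography}{99}

\bibitem[Awan and Ramasethu(2023)]{AR23}
J.~Awan and A.~Ramasethu.
Optimizing noise for $f$-differential privacy via anti-concentration and
stochastic dominance. arXiv:2308.08343, 2023.

\bibitem[Balle and Wang(2018)]{BW18}
B.~Balle and Y.-X. Wang.
Improving the Gaussian mechanism for differential privacy: analytical calibration
and optimal denoising. In \emph{Proceedings of ICML}, 2018.

\bibitem[Dong et~al.(2022)]{DRS22}
J.~Dong, A.~Roth, and W.~J. Su.
Gaussian differential privacy.
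\emph{J. R. Stat. Soc. Ser. B}, 84:3--37, 2022.

\bibitem[Dwork and Roth(2014)]{DR14}
C.~Dwork and A.~Roth.
The algorithmic foundations of differential privacy.
\emph{Found. Trends Theor. Comput. Sci.}, 9:211--407, 2014.

\bibitem[Ganesh and Zhao(2021)]{GZ21}
A.~Ganesh and J.~Zhao.
Privately answering counting queries with generalized Gaussian mechanisms.
In \emph{Proceedings of FORC}, LIPIcs 192, 1:1--1:18, 2021.

\bibitem[Geng et~al.(2020)]{GDGK20}
Q.~Geng, W.~Ding, R.~Guo, and S.~Kumar.
Tight analysis of privacy and utility tradeoff in approximate differential
privacy. In \emph{Proceedings of AISTATS}, 2020. arXiv:1810.00877.

\bibitem[Geng and Viswanath(2016)]{GV16}
Q.~Geng and P.~Viswanath.
Optimal noise adding mechanisms for approximate differential privacy.
\emph{IEEE Trans. Inform. Theory}, 62:952--969, 2016.

\bibitem[Hoeffding(1963)]{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
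\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Liu(2019)]{Liu19}
F.~Liu.
Generalized Gaussian mechanism for differential privacy.
\emph{IEEE Trans. Knowl. Data Eng.}, 31:747--756, 2019.

\bibitem[Shubert(1972)]{Shu72}
B.~O. Shubert.
A sequential method seeking the global maximum of a function.
\emph{SIAM J. Numer. Anal.}, 9:379--388, 1972.

\bibitem[Vinterbo(2022)]{Vin22}
S.~A. Vinterbo.
Differential privacy for symmetric log-concave mechanisms.
In \emph{Proceedings of AISTATS}, 2022. arXiv:2202.11393.
(The updated arXiv version withdraws the multidimensional results; only the
scalar part is cited here.)

\bibitem[Zhang et~al.(2026)]{ZOZ26}
X.~Zhang, M.~Ould Haye, and Y.~Q. Zhao.
Scale analysis and shape selection for the generalized Gaussian mechanism under
approximate differential privacy. arXiv:2608.31138, 2026.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:map}}\label{app:scale}

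\begin{proof}[Proof of Theorem~\ref{thm:scale}]
For finite $p$, the loss $\Lambda$ in \eqref{eq:loss} is convex in $u$ and vanishes
at $u=0$. Hence, for $u>0$,
\begin{equation}\label{eq:convex}
\Lambda/u\text{ is nondecreasing in }u,\qquad\text{and}\qquad
\partial_u\Lambda\ge\Lambda/u\ \text{ wherever the derivative exists}.
\end{equation}

\medskip\noindent\emph{Step 1: the root and its continuity.}
By \eqref{eq:envelope} and dominated convergence, $\Phi$ is continuous on
$[1,\infty]\times[0,\infty)$ and $\Phi(p,u)\to1$ as $u\to\infty$. Also
$\Phi(p,0)=0$.

If $0<\Phi(p,u)<1$ and $v>u$, then $\Phi(p,v)>\Phi(p,u)$. For finite $p$, this holds
because \eqref{eq:convex} makes the integrand in \eqref{eq:loss} increase strictly
wherever it is positive. For $p=\infty$, it is read off from
$\Phi(\infty,u)=1-\prod_i(1-u\Delta_i/2)_+$.

So $\Phi(p,u)=\delta$ has exactly one root $u(p)>0$, and $\Phi(p,u)-\delta$ has the
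sign of $u-u(p)$. By Lemma~\ref{lem:halfline}, $b(p)=1/u(p)$. If $0<u_-<u(p)<u_+$,
the inequalities $\Phi(q,u_-)<\delta<\Phi(q,u_+)$ hold at $q=p$, and hence for all
$q$ near $p$ in $[1,\infty]$. For such $q$ we get $u_-<u(q)<u_+$. This proves~(ii).

\medskip\noindent\emph{Step 2: the level set of the loss.}
Call $(p,u)\in[1,\infty)\times(0,\infty)$ \emph{regular} if $\{z:\Lambda=\eps\}$ is
a null set.

Let $p>1$ and choose $j$ with $\Delta_j>0$. Then $\Lambda$ is strictly increasing
and unbounded above in $z_j$. So $(p,u)$ is regular by Fubini's theorem. Moreover
$0<\Phi(p,u)<1$ by \eqref{eq:loss}, which together with Step~1 proves~(i).

Let $p=1$. Each term $|z_i+u\Delta_i|-|z_i|$ equals $-u\Delta_i$, $2z_i+u\Delta_i$
or $u\Delta_i$, according to the position of $z_i$. Thus $\Lambda$ is affine on each
of finitely many boxes, and where it is constant its value is
$u\langle s,\Delta\rangle$ for some $s\in\{-1,1\}^d$. So $(1,u)$ is regular for
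$u\notin\mathcal E$.

\medskip\noindent\emph{Step 3: differentiation.}
Write $\Phi=\int k_+\,dz$, where
\[
k=g_p(z)-e^\eps g_p(z+u\Delta)=\bigl(1-e^{\eps-\Lambda}\bigr)g_p(z).
\]
On a compact rectangle of parameters $(p,u)$, both densities are
$O(e^{-\|z\|_1})$, and their logarithms are Lipschitz in $(p,u)$ with constants
polynomial in $\|z\|_1$. So $k_+$ is Lipschitz in $(p,u)$ with a constant that is
integrable in $z$.

At a regular point, almost every $z$ has $\Lambda\ne\eps$ and $z_i+u\Delta_i\ne0$
for all $i$. For such $z$, $k_+$ is continuously differentiable near that point.
By dominated convergence, $\Phi$ is differentiable there as a function of two
variables (one-sidedly in $p$ if $p=1$), with
\[
\nabla\Phi=\int_{\{\Lambda>\eps\}}\nabla_{p,u}k\,dz,
\]
and $\nabla\Phi$ is continuous on $(1,\infty)\times(0,\infty)$. By
\eqref{eq:convex},
\begin{equation}\label{eq:positive}
\partial_uk=e^{\eps-\Lambda}g_p\,\partial_u\Lambda
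\ge e^{\eps-\Lambda}g_p\,\Lambda/u ,
\end{equation}
which is positive on $\{\Lambda>\eps\}$. At $u=u(p)$ this set has positive measure,
since $\Phi=\delta>0$. Hence $\partial_u\Phi>0$ at every regular point $(p,u(p))$.

At such a point, let $q\to p$ and put $w=u(q)-u(p)$, which tends to $0$ by Step~1.
Then
\[
0=\Phi(q,u(q))-\Phi(p,u(p))
=(q-p)\,\partial_p\Phi+w\,\partial_u\Phi+o\bigl(|q-p|+|w|\bigr).
\]
As $\partial_u\Phi>0$, this gives first $w=O(|q-p|)$ and then
\eqref{eq:derivative}. The right sides of \eqref{eq:derivative} are continuous on
$(1,\infty)$. In view of Step~2, this proves (iii) and~(iv).
\end{proof}

\begin{remark}[The exceptional set]
Although the theorem does not require it, $b'_+(1)$ exists even when
$u_1=u(1)\in\mathcal E$. For $v\in\R$, the same domination gives
\[
G(v):=\lim_{t\downarrow0}\frac{\Phi(1+t,u_1+tv)-\delta}{t}
=\int_{\{\Lambda>\eps\}}(\partial_pk+v\,\partial_uk)\,dz
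+\int_{\{\Lambda=\eps\}}(\partial_pk+v\,\partial_uk)_+\,dz .
\]
By \eqref{eq:positive}, the first integral is affine in $v$ with positive slope,
and the second is continuous and nondecreasing. So $G$ is strictly increasing and
has a zero $v_0$. If $v<v_0<v'$, Step~1 gives $u_1+tv<u(1+t)<u_1+tv'$ for small
$t>0$. Therefore $u'_+(1)=v_0$.
\end{remark}

\section{Proofs for Section~\ref{sec:limits}}\label{app:joint}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Let $b_n(p)$ be the scale for $(\eps_n,\delta_n)$, and let
$\lambda_n=\delta_n/(e^{\eps_n}-1)$, which has the same limit as
$\delta_n/\eps_n$. Since $[1,\infty]$ is compact, it suffices to identify the limit
points of $(p_n)$. We may therefore assume $p_n\to p_0\in[1,\infty]$.

\medskip\noindent\emph{Part (i).}
For $p=1$ the scale $\|\Delta\|_1/\eps_n$ is feasible, because it makes
$\Lambda\le\eps_n$. Since $p_n$ is optimal and $\min M_m>0$, the sequence
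$\eps_nb_n(p_n)$ is bounded. Choose $j$ with $\Delta_j>0$, and $C$ such that
$b_n(p_n)<C\Delta_j/\eps_n$ for all $n$. Then \eqref{eq:mult} holds for $p_n$ with
$s=\eps_n/C$. For $x>0$, applying it $\lceil x/s\rceil$ times gives
\[
\tfrac12=T_{p_n}(0)\le e^{Cx+\eps_1}\bigl(T_{p_n}(x)+\lambda_n\bigr).
\]
In the limit, $T_{p_0}(x)\ge\frac12e^{-Cx-\eps_1}$ for all $x>0$. For
$p_0\in(1,\infty]$ the tail decays faster than every exponential, so $p_0=1$.

\medskip\noindent\emph{Part (ii).}
When $d=1$, Theorem~\ref{thm:two-sided} gives
$\eps_nb_n(p)/\Delta=(1+o(1))\,\rho(p,\lambda_n)$ uniformly in $p\in[1,\infty]$,
whatever the behaviour of $\lambda_n$. By optimality,
\begin{equation}\label{eq:compare}
K_{m,\lambda_n}(p_n)\le(1+o(1))\,K_{m,\lambda_n}(q),\qquad q\in[1,\infty].
\end{equation}
If $\lambda_n\to\lambda\in(0,\infty)$, the continuity in Lemma~\ref{lem:rho} yields
$K_{m,\lambda}(p_0)\le K_{m,\lambda}(q)$ for every $q$.

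\medskip\noindent\emph{Part (iii).}
Take $q=\infty$ in \eqref{eq:compare} and multiply by $\lambda_n^m$. Since
$\lambda_n\to\infty$, \eqref{eq:crude} gives $J(p_0)\le J(\infty)$, where
\[
J(p)=M_m(p)c_p^m=\int_0^\infty mt^{m-1}\,\mathbb P\bigl(|c_pX_p|>t\bigr)\,dt .
\]
The density of $c_pX_p$ is at most $1$, so
$\mathbb P(|c_pX_p|>t)\ge(1-2t)_+$. For $p=\infty$ equality holds for all $t$,
whereas for finite $p$ the inequality is strict when $t\ge1/2$. Hence
$J(p)>J(\infty)$ for every finite $p$, and $p_0=\infty$.
\end{proof}

\end{document}
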